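# Large-sample inference for log-spline models without compactness, positivity or fixed knots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\hat f$ be the maximum-likelihood log-spline density estimate based on $n$ observations and $K$ knot intervals. Stone (1990) found its rates of convergence and limiting distribution for a continuous positive density on a compact interval, nonrandom knots and $K=o(n^{1/2-\varepsilon})$. We show that these conclusions are local. Near the points of interest the density must be bounded away from zero and infinity, and continuous for the limit law. Elsewhere only a logarithmic moment condition is imposed. The knots may be order statistics, and the fitted spline may have linear tails. With such knots, the $L_r$ rates and the usual normal confidence intervals are valid up to $K=o(n)$, and the uniform rate is valid up to $K$ of order $n/\log n$. Neither range can be enlarged in order. Stone's conjecture on the fitted and empirical distribution functions is also proved.

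## 1. Introduction

Let $Y_1,\dots,Y_n$ be a random sample from an unknown distribution on $\mathbb R$. A log-spline estimate $\hat f$ of its density $f$ is obtained by dividing an interval into $K$ cells and maximizing the likelihood over densities whose logarithms are splines on those cells. Let $f^*$ be the corresponding fit to the true distribution.

Stone (1990, Theorems 2 and 3) proved that $\hat f-f^*$ is of order $\sqrt{K/n}$ in $L_2$ and $\sqrt{K\log K/n}$ in $L_\infty$, and that it is asymptotically normal at each point. He assumed that

- $f$ is continuous and positive on a known compact interval and vanishes outside it;
- the knots are nonrandom and quasiuniform;
- $K=o(n^{1/2-\varepsilon})$.

The first assumption excludes the normal, gamma and Cauchy distributions. The second excludes the procedure described in Stone's introduction and developed by Kooperberg and Stone (1991), which has knots at order statistics and linear tails.

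We remove the first assumption, allow data-dependent knots, and extend the range of $K$ to $o(n)$. Consider, for example, knots at equally spaced ranks. Suppose that $K/\log n\to\infty$, $K=o(n)$ and $E\big|\log|Y_1-Y_2|\big|^\varepsilon<\infty$ for some $\varepsilon>0$. We will show that
$$\frac{\hat f(y)-f^*(y)}{\mathrm{SE}(\hat f(y))}\Rightarrow N(0,1)$$
at every point $y$ near which there is a continuous positive density. The standard error is the parametric one, computed as if the knots were fixed. Away from $y$ the distribution may have gaps, poles, heavy tails or a continuous singular part.

The optimal $L_2$ and $L_\infty$ rates follow on compact intervals where $f$ is smooth and positive, for every smoothness $p>0$ up to the order of the splines. Stone's growth condition requires $p>1/2$. For the familiar distributions with unbounded support, the results hold in relative error on sets that expand into the tails.

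The difficulty is that the likelihood equations couple all the cells and cannot be linearized globally. The fitted log-density is unbounded in the tails. When $K$ is close to $n$, it also fails to be uniformly consistent in the center of the distribution. Our main tool, Lemma 4, is a deterministic inequality for the nonlinear fit, valid for arbitrary knots. It shows that a badly behaved cell enters only through a logarithm, and that its influence decays geometrically across well-behaved cells.

Later work on rates includes Barron and Sheu (1991), Huang (2001), Stone and Huang (2002) for free knots, and Huang and Su (2021) for penalized splines. Hou, Zhao, Li and van der Laan (2026) obtain pointwise normality for a variation-penalized estimate with data-adaptive knots, under high-level conditions on the selected basis. These papers assume a bounded log-density on a compact set, and for unpenalized splines the results of Huang and Su require $K^2=o(n)$. The same restriction, up to logarithms, appears for spline bases in the regression theory of Cattaneo, Feng and Shigida (2024).

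Weaker conditions are known for linear spline estimates (Huang, 2003; Giné and Nickl, 2010) and for histograms based on order statistics (Van Ryzin, 1973). Dümbgen and Rufibach (2009) give interior rates for the log-concave maximum-likelihood estimate, using the global shape constraint. I know of no earlier local theory for the log-spline estimate.

Several ideas are borrowed. Geometric decay for linear spline and finite element projections goes back to Douglas, Dupont and Wahlbin (1975) and de Boor (1976), and exponentially weighted test functions are a standard way to obtain such decay. The random radius in Lemma 5 is modeled on the minimal scale of stochastic homogenization (Armstrong and Smart, 2016). The proof of Theorem 4 replaces an indicator by a spline, as in Stone's Theorem 1(ii) and the Chebyshev–Markov–Stieltjes inequalities.

## 2. Statement of results

Let $P$ and $F$ be the distribution and distribution function of $Y_1$, and let $P_n$ and $F_n$ be their empirical versions. Let $[a,b]$ be the smallest closed interval, possibly unbounded, that carries $P$. Dependence on $n$ is usually left implicit.

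Fix an integer $q\ge2$. Let $K$ be nonrandom and set $m=n/K$. The knots $t_0<\dots<t_K$ may be any measurable functions of the sample, except that $t_0$ is either $Y_{(1)}$ or a finite endpoint $a$, and $t_K$ is either $Y_{(n)}$ or a finite endpoint $b$. Set $\mathcal Y=[t_0,t_K]$. The *cells* are $I_k=[t_{k-1},t_k)$, the last one being closed, and $h_k$ is the length of $I_k$.

Let $\mathcal S$ be the space of $C^{q-2}$ functions on $\mathcal Y$ that are polynomials of degree less than $q$ on each cell. Its B-splines $B_1,\dots,B_{K+q-1}$ are nonnegative and sum to one, and $B_j$ is supported on the cells $I_k$ with $j-q<k\le j$. Indices are always restricted to their natural ranges.

For a measure $\mu$ on $\mathcal Y$, the *fit* to $\mu$ is the maximizer of
$$\int s\,d\mu-\int_{\mathcal Y}e^s,\qquad s\in\mathcal S. \tag{1}$$
Let $\hat s$ be the fit to $P_n$, and let $s^*$ be the fit to the restriction of $P$ to $\mathcal Y$. Set $\hat f=e^{\hat s}$ and $f^*=e^{s^*}$ on $\mathcal Y$, and zero elsewhere. Then $\hat f$ is the maximum-likelihood log-spline density, and $f^*$ agrees with Stone's definition when $P(\mathcal Y)=1$. Their indefinite integrals are $\hat F$ and $F^*$.

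The points of interest form a nonempty Borel set $A=A_n\subset[a,b]$. Given $\eta=\eta_n>0$, set
$$U(y)=\{z\in[a,b]:|F(z)-F(y)|\le\eta\}.$$
In the following conditions, $M\ge2$ is fixed.

**Condition 1.** $E\big|\log|Y_1-Y_2|\big|^\varepsilon<\infty$ for some $\varepsilon>0$.

**Condition 2.** On the sets $U(y)$, $y\in A$, the distribution has a finite density $f$, and $0<f(y)/M\le f(z)\le Mf(y)$ for $z\in U(y)$. If some $U(y)$ contains $a$, then $t_0=a$. If some $U(y)$ contains $b$, then $t_K=b$.

**Condition 3.** With probability tending to one, every cell contains at least $q$ observations, and every cell meeting some $U(y)$, $y\in A$, contains between $m/M$ and $Mm$ observations.

**Condition 4.** $K\to\infty$, $K=o(n)$ and $K\eta/\log n\to\infty$.

Condition 1 implies that $F$ is continuous. It holds, for instance, if $E\log(1+|Y_1|)<\infty$ and there is a density in $L_r$ for some $r>1$. For Theorem 3 we also need local continuity: for every fixed $T$,
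$$\sup\big\{|f(z)/f(y)-1|:\ y\in A,\ z\in U(y),\ |F(z)-F(y)|\le T/K\big\}\to0. \tag{2}$$

Condition 2 and (2) hold in each of the following cases.

1. *Stone's setting.* Take $A=\mathcal Y=[0,1]$ and $\eta=n$. For equally spaced knots, all four conditions hold if $K\to\infty$ and $K\log K=o(n)$. For interior knots at equally spaced ranks, $K\to\infty$ and $K=o(n)$ suffice.
2. *The local setting.* $A$ is a fixed compact interval, $f$ is continuous and positive near $A$, and $\eta$ is a small constant.
3. *Expanding sets.* $f$ is positive and differentiable on $(a,b)$, $F(1-F)|f'|/f^2$ is bounded as in Csörgő and Révész (1978), and $A=\{2\eta\le F\le1-2\eta\}$. Indeed, $\log f\circ F^{-1}$ then has derivative $O(1/\eta)$ on $[\eta,1-\eta]$. This covers the normal, gamma and Cauchy distributions, and $\eta$ may tend to zero.

Write $\|g\|_r=(\int_A|g|^r\,dP)^{1/r}$ and $\|g\|_\infty=\sup_A|g|$. Let $\delta$ be any random variable such that, for each $y\in A$, some $s\in\mathcal S$ satisfies $|s-\log f|\le\delta$ on $U(y)\cap\mathcal Y$. The positive constants $c$, $C$ and $C_0$ depend only on $q$, $M$ and $\varepsilon$, and the first two may change from line to line. Conditions 1–4 are assumed in Theorems 1–4 and 6.

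**Theorem 1.** *For $1\le r<\infty$,*
$$\|(f^*-f)/f\|_r\le C\delta+O_P(K/n).$$
*If $n\ge C_0K\log K$, this also holds for $r=\infty$.*

**Theorem 2.**

(i) *$\hat f$ and $f^*$ exist and are unique with probability tending to one.*

(ii) *$\|(\hat f-f^*)/f\|_r=O_P(\sqrt{K/n})$ for $1\le r<\infty$.*

(iii) *If $n\ge C_0K\log K$, then $\|(\hat f-f^*)/f\|_\infty=O_P(\sqrt{K\log K/n})$.*

*The same bounds hold for $\log\hat f-\log f^*$.*

In the local setting, suppose that $f$ has Hölder smoothness $p\in(0,q]$ near $A$. If $n\ge C_0K\log K$, the mesh on the sets $U(y)$ is $O_P(1/K)$, so we can take $\delta=O_P(K^{-p})$ (de Boor, 1978, Chapter XII). The usual choices of $K$ then give the rates $n^{-p/(2p+1)}$ in $L_r(A)$ and $(\log n/n)^{p/(2p+1)}$ in $L_\infty(A)$.

Let SE denote the delta-method standard error in the exponential family, with the knots treated as fixed. Let ASD denote the same expression evaluated at $f^*/P(\mathcal Y)$ instead of $\hat f$.

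**Theorem 3.** *Suppose that (2) holds and that $t_1,\dots,t_{K-1}$ are either nonrandom or order statistics of nonrandom ranks. Then, for every sequence $y=y_n\in A$, with probability tending to one,*
$$c\sqrt{K/n}\le \mathrm{SE}(\hat f(y))/f(y)\le C\sqrt{K/n}.$$
*Moreover, $\mathrm{SE}(\hat f(y))/\mathrm{ASD}(\hat f(y))\to1$ in probability, and*
$$\frac{\hat f(y)-f^*(y)}{\mathrm{SE}(\hat f(y))}\Rightarrow N(0,1).$$
*If $\delta=o_P(\sqrt{K/n})$, then $f^*(y)$ can be replaced by $f(y)$.*

**Theorem 4.**

(i) *Whenever $\hat f$ exists, $\sup_{\mathbb R}|\hat F-F_n|\le q\max_kP_n(I_k)$. This requires none of Conditions 1–4.*

(ii) $\|\hat F-F_n\|_\infty\le C\delta/K+O_P\big(\sqrt{\log K/(nK)}\big)$.

(iii) $\|(\hat F-F^*)-(F_n-F)\|_\infty=o_P(n^{-1/2})$.

(iv) $\|n\,\mathrm{SE}^2(\hat F)-\hat F(1-\hat F)\|_\infty=O_P(1/K)$.

(v) *Let $A$ be a fixed compact interval with $\inf_Af>0$, and let $\delta/K=o_P(n^{-1/2})$. Then the quantile functions of $\hat F$ and $F_n$ differ by $o_P(n^{-1/2})$, uniformly on compact subsets of the interior of $F(A)$.*

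Part (ii) proves the conjecture in Section 1 of Stone (1990), that $\|\hat F-F_n\|_\infty=o_P(n^{-1/2})$ when $\delta/K=o(n^{-1/2})$.

The upper limits on $K$ are needed even for consistency.

**Theorem 5.** *Let $A$ be a fixed nondegenerate compact interval on which $P$ has a density bounded away from zero and infinity. Suppose that $F$ is continuous and that every cell contains between $q$ and $Mm$ observations.*

(i) *If $n/K$ is bounded, then $\int_A|\hat f-f|$ exceeds a positive constant with probability tending to one.*

(ii) *If $n/K=o(\log n)$, then $\inf_A\hat f\to0$ in probability.*

Finally, consider linear tails. Take $q=4$, $t_0=Y_{(1)}$ and $t_K=Y_{(n)}$. Let $\mathcal S^{\rm lin}$ consist of the $C^2$ functions on $\mathbb R$ that belong to $\mathcal S$ on $\mathcal Y$ and are linear on each side of $\mathcal Y$.

**Theorem 6.** *Theorems 1–3 and 4(ii)–(v) remain true when (1) is replaced by $\int s\,d\mu-\int_{\mathbb R}e^s$, $s\in\mathcal S^{\rm lin}$, and $\hat f=e^{\hat s}$ and $f^*=e^{s^*}$ on all of $\mathbb R$.*

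I do not know whether Condition 1 can be dropped. Theorem 3 does not cover knots selected by likelihood, and none of the results reaches quantiles of order $1/n$.

## 3. Proof of Theorems 1 and 2

Lemmas 1–4 are deterministic. Lemmas 5 and 6 use them to show that both fits are locally bounded. Lemmas 7 and 8 then give the rates by local linearization.

Write $|v|_k=\sup_{I_k}|v|$. We use three standard facts.

First, B-spline coefficients are locally stable, with a constant independent of the knots (de Boor, 1978, Chapter XI). If $v=\sum\theta_jB_j$, then
$$|\theta_j|\le C\max_{j-q<k\le j}|v|_k. \tag{3}$$

Second, Markov's inequality for polynomials gives $|v'|_k\le2q^2|v|_k/h_k$ for $v\in\mathcal S$. Hence each $B_j$ has total variation at most $C$. Also, $v\ge\sup_{I_k}v-1$ on a subinterval of $I_k$ of length $h_k/[2q^2(1+|v|_k)]$, so
$$|e^v|_k\le C(1+|v|_k)\,h_k^{-1}\int_{I_k}e^v. \tag{4}$$

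Third, let $G$ be symmetric with spectrum in $[c,C]$, and suppose that $G_{ij}=0$ for $|i-j|\ge q$. Then $|(G^{-1})_{ij}|\le C'\sigma^{|i-j|}$, where $C'$ and $\sigma<1$ depend only on $c$, $C$ and $q$ (Demko, Moss and Smith, 1984).

**Lemma 1.** *Suppose that $I_k$ contains $q$ sets, each of $\mu$-measure at least $\pi>0$, at mutual distance at least $d$. Then*
$$|v|_k\le\pi^{-1}(h_k/d)^{q-1}\int_{I_k}|v|\,d\mu,\qquad v\in\mathcal S.$$

*Proof.* In each set choose a point at which $|v|$ is at most its $\mu$-average over that set. Apply Lagrange's interpolation formula at these points. □

In Lemmas 2–4, $\mu$ has total mass at most one, and no nonzero polynomial of degree less than $q$ vanishes $\mu$-almost everywhere on a cell. Set
$$p_k=K\sum_{|l-k|<q}\mu(I_l).$$

**Lemma 2.** *The fit $s$ to $\mu$ exists and is unique. It satisfies*
$$\int ve^s=\int v\,d\mu\quad(v\in\mathcal S),\qquad K\int_{I_k}e^s\le p_k. \tag{5}$$

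*Proof.* Maximizing first over additive constants, we may restrict (1) to the closed set where $\int e^s=\mu(\mathcal Y)$. On this set (4) bounds $\sup s_+$ by a constant plus $\log(1+\sup|s|)$. Now
$$\int s\,d\mu=2\int s_+\,d\mu-\int|s|\,d\mu,$$
and the last integral is a norm on $\mathcal S$. Thus (1) tends to $-\infty$ as $\sup|s|\to\infty$ in this set, and a maximizer exists. Strict concavity gives uniqueness, and differentiation gives the equations. For the inequality take $v=\sum_{j=k}^{k+q-1}B_j$, which equals one on $I_k$. □

This proves Theorem 2(i).

Fix a reference level $\varphi>0$ and set $u=s-\log\varphi$. Let $D_k$ be the smallest number, at least 2, such that
$$D_k^{-1}\le K\varphi h_k\le D_k,\qquad p_k\le D_k,\qquad |v|_k\le D_kK\int_{I_k}|v|\,d\mu\quad(v\in\mathcal S).$$

**Lemma 3.** *For every $k$, we have $|e^u|_k\le CD_k^2(1+|u|_k)$ and*
$$e_k:=K\int_{I_k}u\,(e^s\,dz-d\mu)\ge\frac{|u|_k}{2D_k}-C(1+p_k)\log D_k.$$

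*Proof.* The first bound follows from (4) and (5). Put $x=K\int_{I_k}e^s\le p_k$. By Jensen's inequality,
$$K\int_{I_k}ue^s\ge x\log\frac{x}{K\varphi h_k}\ge-1-p_k\log D_k.$$
Since $-u=|u|-2u_+$, the first bound gives
$$-K\int_{I_k}u\,d\mu\ge\frac{|u|_k}{D_k}-2p_k\log\big[CD_k^2(1+|u|_k)\big].$$
To finish, use $p_k\le D_k$ and $\log(1+|u|_k)\le\log(1+4D_k^2)+|u|_k/(4D_k^2)$. □

Given $D\ge2$, call an index $k$ *regular* if $2q<k\le K-2q$ and $D_l\le D$ for $|l-k|\le2q$. Let $\nu(k,l)$ be the number of regular indices strictly between $k$ and $l$.

**Lemma 4.** *There are $\rho\in(0,1)$ and $C$, depending only on $q$ and $D$, such that for every $k_0$,*
$$|u|_{k_0}\le CD_{k_0}\sum_k\rho^{\nu(k_0,k)}(1+p_k)\log D_k.$$

*Proof.* Let $1/2\le\rho<1$ and $w_j=\rho^{\nu(k_0,j)}$. Write $u=\sum\theta_jB_j$, and apply (5) to $v=\sum w_j\theta_jB_j$. This gives
$$0=\sum_kw_ke_k+\sum_kK\int_{I_k}(v-w_ku)(e^s\,dz-d\mu). \tag{6}$$
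On $I_k$,
$$v-w_ku=\sum_{j=k}^{k+q-1}(w_j-w_k)\theta_jB_j.$$
This vanishes unless $[k,k+q-1]$ contains a regular index. If it does, then $D_l\le D$ for $|l-k|<q$, and by (5) the signed measure $K(e^s\,dz-d\mu)$ has variation at most $2D$ on $I_k$.

For $|l-k|<q$ we have $|\nu(k_0,l)-\nu(k_0,k)|\le q$. Hence $w_k\le2^qw_l$ and $|w_l-w_k|\le C(1-\rho)w_k$. By (3), the second sum in (6) is therefore at most
$$C(1-\rho)\sum_lw_l|u|_l/D_l$$
in absolute value. Choose $\rho$ so that $C(1-\rho)\le1/4$. Lemma 3 and (6) yield
$$\frac14\sum_k\frac{w_k|u|_k}{D_k}\le C\sum_kw_k(1+p_k)\log D_k.$$
Since $w_{k_0}=1$, the result follows. □

From now on $n$ is sufficiently large. Because the knots are random, we describe the sample by a nonrandom partition. Set $H=\lceil4M(q+1)\rceil$ and $H_1=\lceil2HM(6q+3)\rceil$, and define the *blocks*
$$\Delta_i=\{z\in[a,b]:i-1\le HKF(z)\le i\},\qquad1\le i\le HK.$$
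A block is *good* if it contains between $m/(2H)$ and $2m/H$ observations. Let $W_i(R)$ be the union of the blocks $\Delta_{i'}$ with $|i'-i|\le R$. Going outward from $\Delta_i$ on either side, arrange the blocks in consecutive *runs* of $H_1$ blocks. A run is good if all its blocks are good.

Consider two properties of a pair of integers $(i,R)$.

(a) Every subinterval of $W_i(R)$ of probability at most $1/(RK)$ contains fewer than $m/(4qM)$ observations.

(b) On each side of $\Delta_i$ that has at least $R$ blocks, at least half of the first $\lfloor R/H_1\rfloor$ runs are good.

Fix an integer $R_0\ge\max\{20H_1,(8eqM)^2\}$. For $i\ge1$, let $R_i$ be the least integer, at least $R_0$, such that (a) and (b) hold for all $R\ge R_i$.

**Lemma 5.** *For integers $R\ge R_0$, property (b) fails with probability at most $e^{-cmR}$, and $\Pr(R_i>R)\le R^{-cm}$.*

*Proof.* Suppose that (b) fails. Then among the first $R$ blocks on one side there are $l\ge R/(8H_1)$ blocks that are all too full or all too empty. The count in their union is binomial with mean $lm/H$, and it is more than twice or less than half that mean. By Chernoff's bound and a union bound, this has probability at most
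$$4\cdot2^R\exp\{-Rm/(64HH_1)\}\le e^{-cmR}.$$

Every interval in (a) lies in one of $4R^2$ fixed intervals of probability at most $2/(RK)$. A binomial variable $X$ satisfies $\Pr(X\ge x)\le(eEX/x)^x$. Thus (a) fails with probability at most
$$4R^2(8eqM/R)^{m/(4qM)}\le4R^{2-m/(8qM)}.$$
Sum these bounds over the radii and use $m\to\infty$. □

Let $\Omega_n$ be the event that the requirements of Condition 3 hold, together with the following:

- $F(Y_{(1)})<\eta/2$ and $F(Y_{(n)})>1-\eta/2$;
- (b) holds for all $i$ and all $R\ge\log n$;
- $|F(Y_i)-F(Y_j)|\ge n^{-3}$ and $|Y_i-Y_j|\ge\exp(-n^{3/\varepsilon})$ for $i\ne j$;
- $t_K-t_0\le3\exp(n^{3/\varepsilon})$.

Then $\Pr(\Omega_n)\to1$. The first item follows from $n\eta\to\infty$ and the second from Lemma 5. The others follow from Condition 1, Markov's inequality and a union bound over pairs, since the sample extremes converge to $a$ and $b$. On $\Omega_n$, Condition 2 gives
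$$\{z\in[a,b]:|F(z)-F(y)|\le\eta/2\}\subset U(y)\cap\mathcal Y,\qquad y\in A.$$

**Lemma 6.** *On $\Omega_n$ the following holds. Let $y\in A$, let $|F-F(y)|\le\eta/4$ on $\Delta_i$, and let $I_{k_0}$ meet $\Delta_i$. Then $I_k\subset U(y)$ for $|k-k_0|\le2q$. For $s=\hat s$ and for $s=s^*$, each of*
$$Kf(y)h_{k_0},\qquad[Kf(y)h_{k_0}]^{-1},\qquad|s-\log f(y)|_{k_0},\qquad|e^s/f(y)|_{k_0}$$
*is at most $R_i^C$.*

*Proof.* Take $\varphi=f(y)$, and let $\mu$ be $P_n$ or the restriction of $P$ to $\mathcal Y$. Put $\bar R=\lfloor\eta HK/16\rfloor$. Then $\bar R/\log n\to\infty$ and $W_i(4\bar R)\subset U(y)\cap\mathcal Y$. On this set the probability of an interval is within a factor $M$ of $\varphi$ times its length. Call a cell *inner* if it meets $W_i(\bar R)$, and *outer* otherwise.

*Good runs.* A good run in $W_i(4\bar R)$ contains at least $(6q+3)Mm$ observations, and hence at least $6q+1$ consecutive whole cells. Each of these cells has at least $m/M$ observations. It therefore meets at least $2q+2$ blocks and contains at least $2q$. Its probability lies between $c/K$ and $C/K$. Apply Lemma 1 to $q$ alternate blocks in the cell. For either choice of $\mu$, the central $4q+1$ of the $6q+1$ cells have $D_k\le D$, where $D$ depends only on $q$ and $M$. With this $D$, every such run contains a cell with a regular index.

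Let $R\le\bar R$, and suppose that $R\ge R_i$ or $R=\bar R$. Property (b) at radius $R$ gives
$$\nu(k_0,k)\ge cR\quad\text{if }I_k\text{ does not meet }W_i(R). \tag{7}$$
Property (b) at radius $4R$ supplies a good run in $W_i(4R)\setminus W_i(R)$ on each side having at least $4R$ blocks. On any other side, $W_i(4R)$ reaches the end of $[a,b]$. Thus a cell meeting $W_i(R)$ lies in $W_i(4R)$, together with its $2q$ neighbors on each side. Taking $R=\bar R$ proves the first assertion.

*Inner cells.* Let $R\ge R_i$, and consider an inner cell $I_k$ meeting $W_i(R)$. The cell and its neighbors lie in $W_i(4\min\{R,\bar R\})$. By (a) at radius $4R$, their probabilities lie between $1/(4RK)$ and $CR/K$. In particular, there are at most $CR^2$ such cells.

Split the observations in $I_k$ into $2q-1$ consecutive groups, each of size at least $m/(4qM)$. By (a), each group spans an interval of probability at least $1/(4RK)$. Lemma 1, applied to the spans of the odd-numbered groups, now gives $D_k\le R^C$ for either $\mu$. Together with (7), this yields
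$$\sum_{\rm inner}\rho^{\nu(k_0,k)}(1+p_k)\log D_k\le R_i^C+\sum_{R>R_i}\rho^{cR}R^C\le CR_i^C.$$

*Outer cells.* If there is an outer cell, then by (7) there is a regular index. For its cell, $K\varphi h_k\in[1/D,D]$. On $\Omega_n$ every cell has $|\log h_k|\le n^C$, so $|\log\varphi|\le n^C$. Also $p_k\le K\le n$ for every $k$.

We claim that $\log D_k\le n^C$ for every $k$. For $\mu=P_n$, apply Lemma 1 to $q$ observations in the cell. For the other measure, divide the cell into $2q-1$ intervals of equal probability $\pi\ge n^{-3}/(2q)$. If one of them has length $d<1$, then
$$\pi^2|\log d|^\varepsilon\le E\big|\log|Y_1-Y_2|\big|^\varepsilon.$$
Hence all their lengths exceed $\exp(-n^C)$, and Lemma 1 proves the claim. By (7),
$$\sum_{\rm outer}\rho^{\nu(k_0,k)}(1+p_k)\log D_k\le n^C\rho^{c\bar R}\le1. \tag{8}$$

Since $D_{k_0}\le R_i^C$, Lemmas 3 and 4 complete the proof. □

**Lemma 7.** *Let $L\ge2q$, let $\mathcal J=\{j:|j-k_0|\le L\}$, and let $\mathcal W$ be the union of the cells with $|k-k_0|\le L+2q$. Suppose that $K\varphi h_k$ and $g/\varphi$ lie between fixed positive constants on these cells. Set*
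$$G=\Big(K\int B_iB_jg\Big)_{i,j\in\mathcal J},\qquad\mathbf B(z)=(B_j(z))_{j\in\mathcal J}.$$
*Then the spectrum of $G$ lies in $[c,C]$, and $|(G^{-1})_{ij}|\le C\sigma^{|i-j|}$ for some $\sigma<1$. If $v\in\mathcal S$ and $\xi_j=K\int B_jvg$, then*
$$|v(z)-\mathbf B(z)^tG^{-1}\xi|\le C\sigma^L\sup_{\mathcal W}|v|$$
*for $z$ in $I_{k_0}$ or an adjacent cell. The constants do not depend on $L$.*

*Proof.* If $v=\sum_{\mathcal J}\theta_jB_j$, then $K\int v^2g$ is comparable to $\sum_k|v|_k^2$, and hence to $\sum\theta_j^2$ by (3). This locates the spectrum, and the theorem of Demko, Moss and Smith gives the decay.

For general $v=\sum\theta_jB_j$, the vector $\xi-G(\theta_j)_{j\in\mathcal J}$ vanishes except at indices within $q$ of $k_0\pm L$. By (3), its entries are at most $C\sup_{\mathcal W}|v|$ in absolute value. Multiply by $\mathbf B(z)^tG^{-1}$, noting that $B_j(z)=0$ unless $|j-k_0|\le q$. □

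Let $Z_i=K\sup_I|P_n(I)-P(I)|$, the supremum being over intervals $I\subset\Delta_i$. Apply Bernstein's inequality to the count in $\Delta_i$, and then the Dvoretzky–Kiefer–Wolfowitz inequality conditionally on that count. This gives
$$\Pr(Z_i>x)\le C\exp\{-cm\min(x,x^2)\}. \tag{9}$$
Let $\Gamma_i$ be the event that $R_{i'}=R_0$ whenever $|i'-i|\le C_1\log m$, where the constant $C_1$ is chosen below. Set
$$T_i=\frac Cm+R_i^C\,1(\Gamma_i^c),\qquad X_i=T_i+C\sum_{i'}e^{-c|i'-i|}Z_{i'}.$$

**Lemma 8.** *On $\Omega_n$, if $y\in A$ and $|F-F(y)|\le\eta/8$ on $\Delta_i$, then on $\Delta_i$,*
$$|\hat s-s^*|+\frac{|\hat f-f^*|}{f(y)}\le X_i,\qquad\frac{|f^*-f|}{f(y)}\le C\delta+T_i.$$

*Proof.* Off $\Gamma_i$ this follows from Lemma 6. Suppose that $\Gamma_i$ occurs. Since $\log m=o(K\eta)$, Lemma 6 applies to all the blocks in the definition of $\Gamma_i$. The cells meeting these blocks have probabilities between $c/K$ and $C/K$, and on them both fits are within $C$ of $\log f(y)$. These constants do not depend on $C_1$. Distances counted in cells and in blocks are thus comparable. For $C_1$ large enough, Lemma 7 applies at each cell meeting $\Delta_i$, with $\varphi=f(y)$ and $\sigma^L\le1/m$.

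Take $v=\hat s-s^*$ and $g=\int_0^1e^{s^*+tv}\,dt$, so that $vg=\hat f-f^*$. By (5), $\xi_j=K\int B_j\,d(P_n-P)$. Since $B_j$ has bounded variation, $|\xi_j|$ is at most $C$ times the sum of $Z_{i'}$ over the blocks meeting its support. Lemma 7 gives the first bound.

For the second bound we may assume that $\delta\le\log M$, since constants belong to $\mathcal S$. Choose $s_0\in\mathcal S$ within $\delta$ of $\log f$ on $U(y)\cap\mathcal Y$. Take $v=s^*-s_0$ and $g=\int_0^1e^{s_0+tv}\,dt$. Then $\xi_j=K\int B_j(f-e^{s_0})$, so $|\xi_j|\le C\delta$. Apply Lemma 7 again. □

By Lemma 5, $\Pr(\Gamma_i^c)\le e^{-cm}$, and each fixed moment of $R_i$ is eventually bounded uniformly in $i$. Together with (9), this shows that for each finite $r$,
$$\max_iET_i^r=O(m^{-r}),\qquad\max_iEX_i^r=O(m^{-r/2}). \tag{10}$$
Apply Lemma 8 at $y$, using a block containing $y$, and integrate the $r$th powers over $A$. By (10), this proves Theorem 1 for finite $r$ and Theorem 2(ii).

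Now suppose that $m\ge C_0\log K$. For $C_0$ large enough, Lemma 5 shows that all the $R_i$ equal $R_0$ with probability tending to one. On this event $T_i=C/m$ for all $i$, and (9) gives
$$\max_i(Z_i+X_i)=O_P\big(\sqrt{\log K/m}\big). \tag{11}$$
The remaining assertions of Theorems 1 and 2 follow from Lemma 8. □

## 4. Proof of Theorem 3

By symmetry and passage to subsequences, we may assume that $F(y)\le1/2$. Fix $L\ge2q$. Let $k_0$ be a random index, specified below, such that $y$ lies in $I_{k_0}$ or an adjacent cell with probability tending to one. We use the notation of Lemma 7 with $g=\varphi=f(y)$, and write $\mathbf B=\mathbf B(y)$.

With probability tending to one, $R_i=R_0$ for any fixed number of blocks around $y$. By Lemma 6, the hypotheses of Lemma 7 then hold with constants independent of $L$, and $|F-F(y)|\le CL/K$ on $\mathcal W$.

We first note that
$$\sup_{\mathcal W}\big(|f^*/f(y)-1|+|\hat f/f(y)-1|\big)=o_P(1). \tag{12}$$
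To see this, repeat the last step of the proof of Lemma 8 at each cell of $\mathcal W$, with $s_0=\log f(y)$ and a fixed $L'$ in place of $L$. By (2) the $\xi_j$ tend to zero, so $\sup_{\mathcal W}|s^*-s_0|\le o_P(1)+C\sigma^{L'}$. As $L'$ is arbitrary, this proves the assertion for $f^*$. The assertion for $\hat f$ follows from Lemma 8 and (10).

Set $\zeta_j=\sqrt m\,K\int B_j\,d(P_n-P)$. By Lemma 8 and (10), with probability tending to one, $\sqrt m\sup_{\mathcal W}|\hat s-s^*|$ is bounded by a random variable of mean at most $CL$. Hence (5) and (12) give
$$\sqrt m\,Kf(y)\int B_j(\hat s-s^*)=\zeta_j+o_P(1),\qquad j\in\mathcal J.$$
It follows from Lemma 7 that
$$\sqrt m\,\frac{\hat f(y)-f^*(y)}{\hat f(y)}=\mathbf B^tG^{-1}\zeta+\epsilon_L+o_P(1),\qquad E|\epsilon_L|\le CL\sigma^L. \tag{13}$$

Next, define $\kappa\in\mathcal S$ by $K\int\kappa v\hat f=v(y)$ for all $v\in\mathcal S$. The delta-method formula can be written as
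$$\frac{n\,\mathrm{SE}^2(\hat f(y))}{\hat f(y)^2}=\sup\Big\{v(y)^2:v\in\mathcal S,\ \int v\hat f=0,\ \int v^2\hat f=1\Big\}=K\kappa(y)-1.$$
With probability tending to one, $c\sup_{\mathcal W}\kappa^2\le K\int\kappa^2\hat f=\kappa(y)$, and so $\sup_{\mathcal W}|\kappa|\le C$. By (12), $Kf(y)\int B_j\kappa=B_j(y)+o_P(1)$ for $j\in\mathcal J$. Lemma 7 now gives
$$\left|\frac{m\,\mathrm{SE}^2(\hat f(y))}{\hat f(y)^2}-\mathbf B^tG^{-1}\mathbf B\right|\le C\sigma^L+o_P(1). \tag{14}$$
Here $c\le\mathbf B^tG^{-1}\mathbf B\le C$, because $1/q\le\mathbf B^t\mathbf B\le1$. The same argument applies to $f^*/P(\mathcal Y)$ and the ASD. Since $L$ is arbitrary, the first two conclusions follow.

By (13) and (14), the normal limit follows on letting first $n$ and then $L$ tend to infinity, once the next result is proved.

**Lemma 9.** *For each fixed $L$, the index $k_0$ can be chosen so that*
$$\mathbf B^tG^{-1}\zeta\big/(\mathbf B^tG^{-1}\mathbf B)^{1/2}\Rightarrow N(0,1).$$

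*Proof.* Choose $T$ so that, with probability tending to one, $|F-F(y)|\le(T-1)/K$ on all cells within $L+2q+1$ indices of the cell containing $y$. Put $\alpha=\max\{F(y)-T/K,0\}$. Let $z_0\in U(y)$ satisfy $F(z_0)=\alpha$, and set $N=nF_n(z_0)$.

For nonrandom knots, let $I_{k_0}$ be the cell containing $y$. For knots $t_k=Y_{(r_k)}$, set
$$k_0=1+\#\{k:1\le k<K,\ r_k\le N+n(F(y)-\alpha)\}.$$
The threshold here differs from $nF_n(y)$ by $O_P(\sqrt m)$, while the cells near $y$ have at least $m/M$ observations. So $k_0$ has the required property. In both cases it is a function of $N$.

Let $E_n$ be the event that all the preceding statements about the position and lengths of the cells of $\mathcal W$ hold. Outside a set of values of $N$ whose probability tends to zero, $\Pr(E_n\mid N)\to1$ uniformly and $|N-n\alpha|\le n^{1/2}K^{1/4}$. It suffices to prove the lemma conditionally on $N$, along an arbitrary sequence of such values.

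For $0\le x\le2T$, set
$$V_n(x)=m^{-1/2}\big[\#\{i:\alpha<F(Y_i)\le\alpha+x/K\}-mx\big].$$
Conditionally, the count is that of $n-N$ independent uniform points on $[0,K(1-\alpha)]$. Its mean is $mx+O(n^{1/2}K^{-3/4})=mx+o(\sqrt m)$. The count in $[0,2T]$ is asymptotically normal, and Donsker's theorem applies given that count. Since $m\to\infty$ and $K\to\infty$, it follows that $V_n$ converges weakly to a standard Brownian motion $V$.

Use the coordinate $x(z)=Kf(y)(z-z_0)$. By (2), $x(z)=K(F(z)-\alpha)+o(1)$ uniformly on the range considered. Thus an interior knot of rank $r_k$ in the closure of $\mathcal W$ satisfies
$$x(t_k)=(r_k-N)/m+o_P(1).$$
The endpoint $t_K$ is not in $\mathcal W$. If $t_0$ is in $\mathcal W$, then $t_0=a=z_0$ by Condition 2. Under either knot rule, therefore, the rescaled knots differ by $o_P(1)$ from conditionally nonrandom numbers.

Every subsequence has a further subsequence along which the number of cells of $\mathcal W$ to the left of $I_{k_0}$ is constant, and these numbers and $x(y)$ converge. The limiting knots are distinct by Lemma 6. Let $B_j^0$ be their B-splines. By continuity, $\mathbf B$ converges in probability to a nonrandom nonzero vector, and $G$ converges to $G^0=(\int B_i^0B_j^0\,dx)$. Integrating by parts on each cell in
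$$\zeta_j=\int B_j(z)\,dV_n\big(K(F(z)-\alpha)\big)$$
shows that $\zeta\Rightarrow(\int B_j^0\,dV)_j$. This limit is $N(0,G^0)$, which proves the lemma. □

The last assertion of Theorem 3 follows from Lemma 8 and (10). □

## 5. Proof of Theorems 4 and 5

For $y\in I_k$, set $v^-=\sum_{j<k}B_j$ and $v^+=\sum_{j<k+q}B_j$. On $\mathcal Y$,
$$v^-\le1_{(-\infty,y]}\le v^+,$$
and each bound differs from the indicator on at most $q$ cells. Integrating against $\hat f$ and using (5) proves Theorem 4(i).

Now let $y\in A$ and $\psi=1_{(-\infty,y]}-v^+$ on $\mathcal Y$. This function is bounded by one, has variation at most $C$, and is supported on $I_k,\dots,I_{k+q-1}$. By (5),
$$\hat F(y)-F_n(y)=\int\psi\hat f-\int\psi\,dP_n, \tag{15}$$
$$F^*(y)-F(y)+F(t_0)=\int\psi f^*-\int\psi\,dP. \tag{16}$$
Note that $F(t_0)=O_P(1/n)$.

Suppose first that $m\ge C_0\log K$. With probability tending to one, all the $R_i$ equal $R_0$. The support of $\psi$ then meets a bounded number of blocks and has length at most $C/(Kf(y))$. By Lemma 8, (16) is at most $C(\delta+1/m)/K$ in absolute value. The difference of (15) and (16) is at most $C\max_i(X_i+Z_i)/K$ in absolute value. Parts (ii) and (iii) now follow from (11).

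Suppose next that $m<C_0\log K$. On $\Omega_n$, Lemma 6 shows that the cells within $2q$ indices of $I_k$ have at most $Mm$ observations each. By (5), the absolute value of (15) is at most
$$C/K\le C\sqrt{\log K/(nK)}.$$
The largest uniform spacing is $O_P(\log n/n)$. These cells therefore have probability $O_P(\log^2n/n)$ uniformly, and by (5) so does the absolute value of (16). This proves (ii) and (iii) in the remaining case.

The quantity $n\,\mathrm{SE}^2(\hat F(y))$ is the variance under $\hat f$ of the $L_2(\hat f)$ projection of $1_{(-\infty,y]}$ onto $\mathcal S$. Hence, on $\Omega_n$,
$$0\le\hat F(y)(1-\hat F(y))-n\,\mathrm{SE}^2(\hat F(y))\le\int\psi^2\hat f\le C/K,$$
which is (iv).

For (v), let $z$ and $z'$ be the $p$th quantiles of $\hat F$ and $F_n$. All the following statements are uniform in $p$. By (ii), both points lie in $A$ with probability tending to one, and both $F_n(z)$ and $F_n(z')$ equal $p+o_P(n^{-1/2})$. Thus $F(z)-F(z')=O_P(n^{-1/2})$. Asymptotic equicontinuity of the uniform empirical process improves this to $o_P(n^{-1/2})$. Since $\inf_Af>0$, part (v) follows.

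We turn to Theorem 5. By Theorem 4(i), $\hat f$ gives mass at most $2qMm/n$ to each gap between consecutive observations. If $2qMm\le\lambda$ for a constant $\lambda$, then
$$\int_A|\hat f-f|\ge\sum_{\text{gaps }I\subset A}\big(P(I)-\lambda/n\big)_+.$$
Represent the uniform spacings as normalized independent exponential variables. The law of large numbers shows that the sum tends in probability to $P(A)e^{-\lambda}$, which proves (i).

The same representation shows that, with probability tending to one, some gap in $A$ has length at least a constant multiple of $\log n/n$. The average of $\hat f$ over this gap is $O(m/\log n)$, which proves (ii). □

## 6. Proof of Theorem 6

The likelihood equations are now available only for $v\in\mathcal S^{\rm lin}$, and they contain integrals over the tails. We check each use of them.

A normalized maximizing sequence is bounded, as in Lemma 2, and by Fatou's lemma any limit point is a maximizer. The set where $\int_{\mathbb R}e^s<\infty$ is nonempty and open. So the maximizer is unique, and $\int_{\mathbb R}ve^s=\int v\,d\mu$ for $v\in\mathcal S^{\rm lin}$.

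The functions $B_4,\dots,B_K$, extended by zero, belong to $\mathcal S^{\rm lin}$. Thus the inequality in (5) holds for $4\le k\le K-3$. For the six other cells redefine $p_k=K$. Then that inequality and Lemma 3 hold for all $k$.

Condition 2 now forces $\eta<F(y)<1-\eta$ for $y\in A$. In the proof of Lemma 6, a good run therefore separates the inner cells from each end of $\mathcal Y$. In particular, the six exceptional cells are outer cells.

In Lemma 4 no regular index is within $2q$ of either end. Hence $v=w_1u$ on $I_1$ and $v=w_Ku$ on $I_K$, so $v$ extends to a member of $\mathcal S^{\rm lin}$. The right side of (6) acquires the two terms
$$w_1K\int_{-\infty}^{t_0}ue^s+w_KK\int_{t_K}^\infty ue^s. \tag{17}$$
We bound the second from below; the first is symmetric.

Let $\pi\le1$ be the mass of $e^s$ on the right tail, and let $-\beta<0$ be the slope of $s$ there. Then $e^{s(t_K)}=\pi\beta$. Choose $\phi\in\mathcal S^{\rm lin}$ vanishing to the left of $t_0$, with $\phi''$ a hat function of integral one on $[t_0,t_2]$. Since $(z-t_K)_+\le\phi(z)\le(z-t_0)_+$,
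$$\frac\pi\beta=\int(z-t_K)_+e^s\le\int\phi e^s=\int\phi\,d\mu\le t_K-t_0.$$
Consequently, on $\Omega_n$,
$$\int_{t_K}^\infty ue^s=\pi\Big(\log\frac{\pi\beta}\varphi-1\Big)\ge\pi\big(2\log\pi-\log[\varphi(t_K-t_0)]-1\big)\ge-n^C.$$
By (7), $w_1$ and $w_K$ are at most $\rho^{c\bar R}$. Thus (17) is at least $-n^C\rho^{c\bar R}$ and can be absorbed in (8). This proves Lemma 6 for the new fits.

Lemma 7 applies unchanged to restrictions to $\mathcal Y$. The remaining arguments use the likelihood equations, and the equation defining $\kappa\in\mathcal S^{\rm lin}$, only with the following test functions: constants, $\kappa$ itself, B-splines supported on inner cells, and $v^+$ extended by constants. All of these belong to $\mathcal S^{\rm lin}$. □

## References

Armstrong, S. N. and Smart, C. K. (2016). Quantitative stochastic homogenization of convex integral functionals. *Ann. Sci. Éc. Norm. Supér.* **49** 423–481.

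Barron, A. R. and Sheu, C.-H. (1991). Approximation of density functions by sequences of exponential families. *Ann. Statist.* **19** 1347–1369.

de Boor, C. (1976). A bound on the $L_\infty$-norm of $L_2$-approximation by splines in terms of a global mesh ratio. *Math. Comp.* **30** 765–771.

de Boor, C. (1978). *A Practical Guide to Splines.* Springer, New York.

Cattaneo, M. D., Feng, Y. and Shigida, B. (2024). Uniform estimation and inference for nonparametric partitioning-based M-estimators. arXiv:2409.05715.

Csörgő, M. and Révész, P. (1978). Strong approximations of the quantile process. *Ann. Statist.* **6** 882–894.

Demko, S., Moss, W. F. and Smith, P. W. (1984). Decay rates for inverses of band matrices. *Math. Comp.* **43** 491–499.

Douglas, J., Dupont, T. and Wahlbin, L. (1975). The stability in $L^q$ of the $L^2$-projection into finite element function spaces. *Numer. Math.* **23** 193–197.

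Dümbgen, L. and Rufibach, K. (2009). Maximum likelihood estimation of a log-concave density and its distribution function: Basic properties and uniform consistency. *Bernoulli* **15** 40–68.

Giné, E. and Nickl, R. (2010). Adaptive estimation of a distribution function and its density in sup-norm loss by wavelet and spline projections. *Bernoulli* **16** 1137–1163.

Hou, Y., Zhao, Z., Li, Y. and van der Laan, M. (2026). HAL-MLE log-splines density estimation (Part I: Univariate). arXiv:2602.16259.

Huang, J. Z. (2001). Concave extended linear modeling: A theoretical synthesis. *Statist. Sinica* **11** 173–197.

Huang, J. Z. (2003). Local asymptotics for polynomial spline regression. *Ann. Statist.* **31** 1600–1635.

Huang, J. Z. and Su, Y. (2021). Asymptotic properties of penalized spline estimators in concave extended linear models: Rates of convergence. *Ann. Statist.* **49** 3383–3407.

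Kooperberg, C. and Stone, C. J. (1991). A study of logspline density estimation. *Comput. Statist. Data Anal.* **12** 327–347.

Stone, C. J. (1990). Large-sample inference for log-spline models. *Ann. Statist.* **18** 717–741.

Stone, C. J. and Huang, J. Z. (2002). Free knot splines in concave extended linear modeling. *J. Statist. Plann. Inference* **108** 219–253.

Van Ryzin, J. (1973). A histogram method of density estimation. *Comm. Statist.* **2** 493–506.
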